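# Template Invariants for Parametric Verification of Systems with Local, Rendez-vous and Broadcast Interactions: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems made of arbitrarily many finite-state components, whose interactions are definable in the weak monadic logic of one successor (WS1S). Fix a finite set of relations between local states, called templates. An instance of a system may have an inductive invariant that is a conjunction of templates, placed on arbitrary components and unrelated to the invariants of the other instances. We determine all finite sets of templates for which one can compute a single regular inductive invariant that implies all these invariants. With broadcasts, this is possible exactly when every template is a product of unary relations, which is the case underlying trap invariants. With interactions between nearby components, it is possible exactly when every template is rectangular. With rendez-vous of boundedly many components at any distance, it is possible exactly when the templates are rectangular and preserved by a Hagemann–Mitschke chain of operations. In every other case, no sound procedure verifies all the systems whose instances have such safety proofs, and some of these systems have no regular safety proof.

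## 1 Introduction

Parametric verification is the task of showing that a system of $n$ replicated components avoids a set of bad configurations, whatever the value of $n$. The problem is undecidable even for finite-state components [1]. Automatic methods therefore look for inductive invariants of a restricted shape. For a fixed $n$ this is a finite search. The difficulty is to carry out the infinitely many searches together.

Bozga, Iosif and Sifakis [4] do this for *traps*. A trap may depend on $n$ in any way, but it is a tuple of sets of indices, so one WS1S formula can range over the traps of all instances. Since traps are not always sufficient, they add *Ashcroft invariants* [2], which relate the states of a few components. These are computed separately, and the same relation is imposed on all tuples of components that satisfy a guard.

Later work extends the treatment of traps to 1-invariants [3], to formulae with a bounded number of clauses [8], and to all regular families of constraints [6]. In these results, each member of the family must be inductive on its own. The usual way of using templates on a single program is more liberal [10]: any number of constraints may rely on each other, and only their conjunction must be inductive. The existence of invariants of a given shape has also been studied for numerical programs [9] and for first-order formulae [16].

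This raises the question of how far the approach of [4] extends. Suppose that the relations of an Ashcroft invariant may be placed as freely as the elements of a trap. For which relations can all instances still be handled at once?

***Our Contribution.*** We answer this question for every finite set of templates over a finite set of states. Call the templates *tame* for a class of systems if one can compute, for each system in the class, a regular inductive invariant that implies every inductive conjunction of templates holding initially, in every instance. Theorem 5 gives the following classification.

| Interactions | The templates are tame if and only if they are |
|---|---|
| local (pipelines, rings) | rectangular |
| rendez-vous of bounded size, at any distance | rectangular and preserved by a Hagemann–Mitschke chain |
| arbitrary, including broadcast | products of unary relations |

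The three conditions are decidable. In the first and last rows we compute exactly the strongest conjunction. In the middle row we compute an invariant that is at least as strong. When a condition fails, the obstacle is not specific to automata: no sound procedure, even a non-terminating one, verifies all the systems whose instances have proofs by these templates.

The main work concerns rendez-vous. We show that two solutions of a conjunction that are connected by small changes are connected by a *bounded* number of parallel rounds of small changes. We deduce that a bounded amount of information across each cut of the architecture suffices for the proof.

Rectangular relations are known from coding theory [13] and constraint satisfaction [14]. Hagemann–Mitschke chains, and their effect on reflexive relations, come from universal algebra [11]. We also use the sunflower lemma [7], the indicator construction for polymorphisms [12], and the familiar light-cone argument for circuits of bounded depth. The final quantification over encoded invariants follows [4, 6, 8].

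***Running Example.*** Consider a fork shared by two philosophers, with flags $x$ and $y$ telling who holds it. There are three natural templates, according to what the fork $z$ records:

- $\mathsf{Owner}(x,y,z)=\{(0,0,0),(1,0,1),(0,1,2)\}$, if the fork remembers its holder;
- $\mathsf{One}(x,y,z)=\{(0,0,1),(1,0,0),(0,1,0)\}$, if it only knows whether it is free;
- $\mathsf{Mutex}(x,y)=\{(0,0),(1,0),(0,1)\}$, if the fork is left out.

The first two correspond to the forks of the benchmarks Dining Philosophers II and I of [4]. The three templates fall on different levels. $\mathsf{Owner}$ is tame for rendez-vous but not for broadcast. $\mathsf{One}$ is tame for local interactions but not for rendez-vous. $\mathsf{Mutex}$ is not tame even for pipelines.

## 2 Parametric Component-based Systems

Fix a finite nonempty set $D$ of local states, and let $[n]=\{0,\dots,n-1\}$. A system has $K$ component types, each with an initial state in $D$. Its $n$-th *instance* has the set of components $V=[n]\times[K]$. A *configuration* is a map $x\in D^V$, which we also read as a word of length $n$ over $D^K$. In the initial configuration, every component is in the initial state of its type.

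A *transition* is a set $t$ of triples $(v,d,d')\in V\times D\times D$ with pairwise distinct components $v$. These components form its *support* $\operatorname{supp}t$. The transition is *enabled* at $x$ if $x(v)=d$ for each of its triples. In that case $t(x)$ is obtained by moving each such $v$ to $d'$. We write $t(X)$ for the set of all $t(x)$ such that $x\in X$ enables $t$, and say that $t$ *preserves* $X$ if $t(X)\subseteq X$.

A transition is a word of length $n$ over $(\{\bot\}\cup D^2)^K$. The transitions *of the system* are given by a WS1S formula or, equivalently [5], by a deterministic finite automaton. This covers the interaction formulae of [4]. We distinguish three classes, where the bounds $w$ and $r$ are part of the description of the system:

- *local* systems, where each support lies within $w$ consecutive indices modulo $n$;
- *rendez-vous* systems, where each support has at most $r$ components;
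- *general* systems, with no restriction.

A set of configurations is *inductive* if all transitions of the system preserve it. A *safety problem* consists of a system and a regular set $\mathit{Bad}$. It is *safe* if no instance reaches $\mathit{Bad}$ from its initial configuration.

### 2.1 Templates and Their Invariants

Let $\Lambda$ be a finite set of relations over $D$, called *templates*, of arity at most $a\ge1$. An *atom* is an expression $\rho(v_1,\dots,v_k)$, where $\rho\in\Lambda$ and the components $v_i$ need not be distinct. We identify an atom with its set of solutions in $D^V$. A *$\Lambda$-set* is an intersection of atoms, and $\langle X\rangle$ denotes the least $\Lambda$-set containing $X$.

A safety problem *has $\Lambda$-proofs* if every instance has an inductive $\Lambda$-set that contains the initial configuration and avoids $\mathit{Bad}$. Nothing is required about the dependence of these sets on $n$.

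**Definition 1.** The set $\Lambda$ is *tame* for a class of systems if, given a system in the class, one can compute a WS1S formula $\mathit{Inv}(c,y)$ with the following property. For every configuration $c$ of every instance, the set $\{y\mid \mathit{Inv}(c,y)\}$ is inductive, contains $c$, and is included in every inductive $\Lambda$-set containing $c$.

The set $\Lambda$ is *wild* for the class if, given a Turing machine, one can compute a safety problem in the class that is unsafe if the machine halts on the empty input, and has $\Lambda$-proofs otherwise.

*Remark.* Leaving $c$ free allows backward reasoning as well. Let $W\subseteq V\times D$ be a set of places, and let $B$ be the set of configurations that mark no place of $W$. Then $B$ is defined by unary constraints. If $B\neq\emptyset$, then $W$ is a trap exactly when $B$ is inductive for the reversed transitions. So $c$ satisfies the trap invariant of [4] exactly when every backward inductive conjunction of unary constraints that contains $c$ also contains the initial configuration. ■

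**Definition 2.** A relation is a *product* if it is a Cartesian product of unary relations. It is *rectangular* if, for every splitting of its arguments into two groups,
$$(u,v),\ (u',v),\ (u,v')\in\rho\ \Longrightarrow\ (u',v')\in\rho .$$
An operation $p:D^3\to D$ is a *polymorphism* of $\Lambda$ if, applied coordinatewise to any three tuples of a template, it yields a tuple of that template. A *Hagemann–Mitschke chain* (HM chain) is a sequence of polymorphisms $p_1,\dots,p_m$ such that, for all $x,y\in D$,
$$p_1(x,y,y)=x,\qquad p_i(x,x,y)=p_{i+1}(x,y,y)\ \ (1\le i<m),\qquad p_m(x,x,y)=y .$$

These conditions are decidable, since a shortest chain does not repeat an operation. For each splitting, a rectangular relation is a union of *blocks* $A_i\times B_i$, where the $A_i$ are pairwise disjoint and so are the $B_i$. If all templates are rectangular, so are all $\Lambda$-sets. All $\Lambda$-sets are closed under the polymorphisms of $\Lambda$.

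**Example 1.** $\mathsf{Mutex}$ is not rectangular. $\mathsf{Owner}$ and $\mathsf{One}$ are not products. They are rectangular, because their distinct tuples differ in at least two of three positions, which forces $u=u'$ or $v=v'$ above. Over $\{0,1\}$, it is well known that the only polymorphisms of $\mathsf{One}$ are the projections, and these form no HM chain. $\mathsf{Owner}$ has a chain of length two. Let $p_1(x,y,z)$ be $0$ if $x=y\ne z$ and $x$ otherwise, and let $p_2(x,y,z)=p_1(z,y,x)$. ■

For a rectangular set, one firing of a transition decides whether the transition preserves the set.

**Lemma 1.** *If $R\subseteq D^V$ is rectangular and a transition $t$ maps some point of $R$ into $R$, then $t$ and its reverse preserve $R$.*

*Proof.* Split $V$ into $\operatorname{supp}t$ and its complement. Let $t$ map $(u,v)\in R$ to $(u',v)\in R$. By rectangularity, $(u,v')\in R$ if and only if $(u',v')\in R$, for every $v'$. □

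## 3 Computing Template Invariants

We begin with the two cases in which the unknown can be expressed directly by set variables.

**Theorem 1.** *The least inductive $\Lambda$-set containing $c$ is effectively WS1S-definable, with $c$ as a free variable,*

1. *for general systems, if all templates are products;*
2. *for local systems, if all templates are rectangular.*

*Proof.* Since $\Lambda$ is finite, WS1S can quantify over atoms.

(1) Every $\Lambda$-set has the form $\prod_{v\in V}B_v$, and is thus described by $K|D|$ sets of indices. A formula can state that such a product is the intersection of the atoms containing it, is inductive, and contains $c$. We intersect all these products.

(2) A transition of a local system is described by an index and a pattern from a fixed finite set. Hence WS1S can quantify over sets $T$ of transitions of the system. Let $J_T$ be the intersection of the atoms that contain $c$ and are preserved by every $t\in T$. Call $T$ *closed* if it contains every transition of the system that is enabled somewhere in $J_T$. In this case $J_T$ is an inductive $\Lambda$-set containing $c$.

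Conversely, let $R$ be the least inductive $\Lambda$-set containing $c$, and let $T$ consist of the transitions of the system enabled somewhere in $R$. By Lemma 1, they preserve every atom containing $R$. Thus $J_T\subseteq R$, and $T$ is closed. So $R$ is the intersection of the sets $J_T$ with $T$ closed, which is definable. □

The second argument does not apply to rendez-vous systems, where a set of transitions is a relation of higher arity on indices. For the rest of this section, assume that **all templates are rectangular and $\Lambda$ has an HM chain** $p_1,\dots,p_m$. Fix $r\ge1$.

### 3.1 From Small Changes to Bounded Depth

A *sunflower* is a family of at least two distinct sets whose pairwise intersections all equal the same set, the *kernel*. The remainder of each member is its *petal*. By the sunflower lemma [7], any family of more than $r!\,k^r$ sets of size at most $r$ contains a sunflower with $k+1$ members. In a sunflower of transitions, each component occurs in at most $|D|^2$ petals. Put $b=a|D|^2$.

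Throughout this subsection, $R$ is a $\Lambda$-set, and transitions need not belong to any system.

**Lemma 2.** *Suppose that more than $b$ transitions form a sunflower, and each maps some point of $R$ into $R$. Then so does the kernel.*

*Proof.* Let $t_0$ be the kernel, and let $C\supseteq R$ be an atom. Some member $t$ has a petal that involves no argument of $C$. Choose $x\in R$ with $t(x)\in R$. Then $t_0(x)$ agrees with $t(x)$ on the arguments of $C$, so $t_0(x)\in C$. By Lemma 1, $t_0$ preserves $C$. Hence $t_0$ preserves $R$. It is enabled wherever a member of the sunflower is. □

A *move* of $R$ is a nonempty transition of size at most $r$ that changes every component of its support and maps some point of $R$ into $R$. A move is *elementary* if no proper subset of it is a move. An *elementary support* is the support of an elementary move.

For $c\in R$, let $R[c]$ be the set of points connected to $c$ by a path in $R$ whose consecutive points differ on at most $r$ components.

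**Lemma 3.** *Every point of $R[c]$ is obtained from $c$ by elementary moves. Each component is involved in at most $\delta=|D|^2\,r!\,b^r$ elementary moves.*

*Proof.* Let $x,y\in R$ be distinct points that differ on at most $r$ components, and let $t$ be the move from $x$ to $y$. If a proper subset $t'$ of $t$ is a move, then $t'(x)\in R$ by Lemma 1, and $t'(x)$ lies strictly between $x$ and $y$. The first claim follows by induction on $|t|$.

If more than $\delta$ elementary moves involve one component, then more than $r!\,b^r$ of them share a triple. These contain a sunflower with $b+1$ members and a nonempty kernel. By Lemma 2 the kernel is a move. It is a proper subset of some member, a contradiction. □

Join two components by an edge if they lie in a common elementary support. This graph has degree at most $r\delta$. Put
$$h=mr\delta,\qquad g=(r\delta+1)^h .$$
For $Z\subseteq V$, let $N(Z)$ be the set of components at distance at most $h$ from $Z$. Then $|N(Z)|\le g|Z|$. The constants $\delta$, $h$ and $g$ depend on neither $V$ nor $R$.

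By a *step* we mean a transition whose support is an elementary support and which maps some point of $R$ into $R$. By Lemma 1, steps and their reverses preserve $R$ and each set $R[c]$.

**Lemma 4.** *Let $x\in R$, $y\in R[x]$ and $Z\subseteq V$. There is a point $z\in R[x]$ that agrees with $x$ outside $N(Z)$, and from which $y$ is obtained by steps whose supports avoid $Z$. In particular, $z$ agrees with $y$ on $Z$.*

*Proof.* Each elementary support meets fewer than $r\delta$ others. Colour these supports with $r\delta$ colours, so that distinct supports of the same colour are disjoint. For each colour $j$, let $\gamma_j$ be the set of pairs $(u,u')\in R^2$ such that:

- $u$ and $u'$ agree outside the supports of colour $j$;
- for every support $S$ of colour $j$, the configuration equal to $u'$ on $S$ and to $u$ elsewhere belongs to $R$.

The relation $\gamma_j$ is reflexive on $R$ and closed under polymorphisms. So is the composition $\gamma$ of all the $\gamma_j$, taken in a fixed order. By Lemma 3, the pair $(x,y)$ belongs to some power of $\gamma$.

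We now use the classical inclusion $\gamma^{m+1}\subseteq\gamma^m$ [11]. To check it, let $u_0,\dots,u_{m+1}$ be a $\gamma$-path. For $1\le i\le m$ we have
$$\big(\,p_i(u_{i-1},u_i,u_i),\ \ p_i(u_i,u_i,u_{i+1})\,\big)\in\gamma .$$
By the identities of the chain, these $m$ pairs form a path from $u_0$ to $u_{m+1}$.

Hence $(x,y)\in\gamma^m$. This means that $y$ is obtained from $x$ in $h$ rounds, each consisting of steps with disjoint supports.

Scan the rounds from last to first. Mark a step if its support meets $Z$ or the support of a marked step in a later round. All marked supports lie in $N(Z)$. The support of an unmarked step avoids $Z$ and all marked supports in the same or later rounds. Since transitions with disjoint supports commute, we may fire all marked steps first. Let $z$ be the configuration they reach. □

### 3.2 Template Invariants as Automata

A *cut* splits $V$ into the set $L$ of components with index below a given number and the remaining set $M$. We write $x=(x_L,x_M)$, and $t=t_L\cup t_M$ for transitions. The *residuals* of $I\subseteq D^V$ at the cut are the nonempty sets of the form $\{v\mid(u,v)\in I\}$ with $u\in D^L$. The *width* of $I$ is the largest number of residuals at any cut.

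Fix a rendez-vous system with supports of size at most $r$, given by a deterministic automaton with $\kappa$ states. The *type* of one of its transitions at a cut is the state of the automaton at that cut. If $t$ and $t'$ have the same type, then $t_L\cup t'_M$ is also a transition of the system. Below, *bounded* means bounded by a number computable from $\Lambda$, $r$ and $\kappa$.

Fix an instance and a configuration $c$. We build a sequence of $\Lambda$-sets, starting from $R_0=\langle\{c\}\rangle$. If $R_{k-1}[c]$ is not inductive, choose a transition $t_k$ of the system that does not preserve it, and put
$$R_k=\langle R_{k-1}\cup t_k(R_{k-1})\rangle .$$
Since $t_k$ changes at most $r$ components, it can only leave $R_{k-1}[c]$ by leaving $R_{k-1}$. So the sequence increases strictly, and ends with a set $R$ such that $R[c]$ is inductive. By induction on $k$, every inductive $\Lambda$-set containing $c$ contains $R$.

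Lemma 1 gives two further facts.

- **(F1)** $t_j$ preserves $R_k$ whenever $j\le k$. In particular, the $t_k$ are pairwise distinct.
- **(F2)** Let $x\in R_{k-1}$ enable $t_k$. Every atom that contains $R_{k-1}$ and $t_k(x)$ contains $R_k$.

The sequence is used only in the proof, and is never computed.

**Lemma 5.** *The set $R$ has bounded width.*

*Proof.* Fix a cut, and let $\mathcal A$ be the set of atoms containing $R$, now regarded as expressions. Write each as $C=\rho(\bar u,\bar v)$, where $\bar u$ lists its arguments in $L$ and $\bar v$ those in $M$. The *shape* of $C$ consists of $\rho$ and this splitting of its argument positions.

For $x\in R$, let $\beta_C(x)$ be the block of $\rho$ that contains $(x(\bar u),x(\bar v))$. It takes at most $|D|^a$ values. It is determined by $x_L$ alone, and also by $x_M$ alone. For $x,y\in R$ we have
$$(x_L,y_M)\in R\iff \beta_C(x)=\beta_C(y)\ \text{ for all }C\in\mathcal A .$$
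It therefore suffices to bound the number of distinct functions $\beta_C$.

Write $C\equiv_k C'$ if $C,C'\in\mathcal A$ have the same shape and $\beta_C=\beta_{C'}$ on $R_k$. Let $C=\rho(\bar u,\bar v)$ and $C'=\rho(\bar u',\bar v')$ have the same shape. A point $x\in R$ satisfies $\beta_C(x)=\beta_{C'}(x)$ exactly when it satisfies the mixed atom $\rho(\bar u,\bar v')$. Consequently, the class of $C$ under $\equiv_0$ is determined by its shape and by $\beta_C(c)$. Moreover, by (F2), for any $x\in R_{k-1}$ that enables $t_k$,
$$C\equiv_k C'\iff C\equiv_{k-1}C'\ \text{ and }\ \beta_C(t_k(x))=\beta_{C'}(t_k(x)). \tag{1}$$
So $\equiv_0$ has a bounded number of classes, and each stage multiplies this number by at most $|D|^a$. Call $t_k$ *splitting* if $\equiv_k$ differs from $\equiv_{k-1}$. It remains to bound the number of splitting transitions.

*Claim. If $j<k$, and $t_j$ and $t_k$ have the same type and are both enabled at some $x\in R_{k-1}[c]$, then $t_k$ is not splitting.*

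Indeed, $t=(t_j)_L\cup(t_k)_M$ is a transition of the system, and it is enabled at $x\in R[c]$. Hence $t(x)\in R$. This point shares its left half with $t_j(x)$ and its right half with $t_k(x)$. So $\beta_C(t_j(x))=\beta_C(t_k(x))$ for all $C\in\mathcal A$. By (F1), $t_j(x)\in R_{k-1}$. The claim now follows from (1).

Suppose that more than $r!\,(rg|D|^2+1)^r$ splitting transitions have the same type. Then $rg|D|^2+2$ of them form a sunflower. Let $t_k$ be its latest member, and let $S=\operatorname{supp}t_k$. We take neighbourhoods with respect to $R_{k-1}$.

Since $|N(S)|\le rg$, some earlier member $t_j$ has a petal whose support $P$ avoids $N(S)$. Equivalently, $N(P)$ avoids $S$. By construction, $t_k$ and $t_j$ are enabled at some points $x$ and $y$ of $R_{k-1}[c]$, respectively. Lemma 4 gives a point $z\in R_{k-1}[c]$ that agrees with $x$ on $S$ and with $y$ on $P$.

The point $z$ enables $t_k$, and hence the kernel. It also enables the petal of $t_j$. So it enables both $t_j$ and $t_k$, and the Claim gives a contradiction. As there are at most $\kappa$ types, the lemma follows. □

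The set $R$ itself need not be inductive, so we transfer the bound to $R[c]$.

**Lemma 6.** *The set $R[c]$ has bounded width.*

*Proof.* Fix a cut. By Lemma 5, the rectangular set $R$ has a bounded number $q$ of blocks at this cut. Call an elementary move of $R$ *crossing* if its support meets both $L$ and $M$. For each crossing move $t$, choose $x_t\in R$ with $t(x_t)\in R$, and label $t$ by the blocks of $x_t$ and of $t(x_t)$.

Suppose that $b+1$ crossing moves with disjoint supports have the same label, and let $t$ be one of them. For each $t'$ among them, the transition $t_L\cup t'_M$ maps the point $((x_t)_L,(x_{t'})_M)\in R$ into $R$. These $b+1$ transitions form a sunflower with kernel $t_L$. By Lemma 2, $t_L$ is a move, although $t$ is elementary. This is impossible.

The support of a move meets the supports of at most $r\delta$ elementary moves. So there are at most $q^2br\delta$ crossing moves, and the union $Z$ of their supports has bounded size.

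Let $y\in R[c]$. Lemma 4 gives a point $z$ that agrees with $c$ outside $N(Z)$, and from which $y$ is obtained by steps avoiding $Z$. Each of these steps lies entirely in $L$ or entirely in $M$. Those in $L$ turn $z_L$ into $y_L$. Since they and their reverses preserve $R[c]$, the halves $z_L$ and $y_L$ have the same residual in $R[c]$. There are therefore at most $|D|^{g|Z|}$ residuals. □

**Theorem 2.** *If all templates are rectangular and $\Lambda$ has an HM chain, then $\Lambda$ is tame for rendez-vous systems.*

*Proof.* Compute the bound $k$ of Lemma 6. A *layered automaton* assigns to each index a map $[k+1]\times D^K\to[k+1]$. It accepts the configurations that lead from state $1$ to state $1$. Every nonempty set of width at most $k$ is accepted by such an automaton: number the residuals at each cut from $1$, and use state $0$ for the prefixes that have no continuation.

A layered automaton is a word of length $n$ over a fixed alphabet, and acceptance is definable in WS1S. Let $\mathit{Inv}(c,y)$ state that $y$ is accepted by every layered automaton whose language is inductive and contains $c$. This formula defines an inductive set containing $c$. That set is included in $R[c]$, and hence in every inductive $\Lambda$-set containing $c$. □

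## 4 Limits of Invariant Synthesis

In this section $D$ and $\Lambda$ are fixed, while the number of component types depends on the simulated machine. We do not assume that $\Lambda$ can express equality or constants. The invariants must therefore be inductive also at configurations in which some components hold meaningless values.

### 4.1 Templates That Are Not Rectangular

Let $Q$ and $\Sigma$ be finite sets, with $q_0\in Q$ and distinct letters $\square,\sharp\in\Sigma$. Let $F:Q\times\Sigma\to Q\times(\Sigma\setminus\{\square\})$. For $s,i\ge0$ define
$$\sigma(0,i)=\square,\qquad q(s,0)=q_0,\qquad \big(q(s,i+1),\sigma(s+1,i)\big)=F\big(q(s,i),\sigma(s,i)\big).$$
Given a Turing machine, one can choose $F$ so that $\sharp$ occurs in the table $\sigma$ exactly when the machine halts. Row $s+1$ spells the $s$-th configuration of the machine, shifted right by $s$ positions. The shift lets $F$ read the right neighbour of a tape cell before updating that cell.

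We compute this table on a pipeline of $n$ *cells*. The state of a cell consists of a letter, a parity bit, possibly a *head* from $Q\cup\{\triangleleft\}$, and possibly a *clock*. Let $\Omega$ be the set of these states. The initial state $\omega_0$ has letter $\square$, parity $0$, no head and no clock. The rules are as follows.

- **Start.** Cell $0$, in state $\omega_0$, acquires the head $q_0$ and the clock.
- **Right.** A cell $i<n-1$ with head $q$ and letter $\ell$, where $F(q,\ell)=(q',\ell')$, writes $\ell'$, flips its parity, and passes the head to cell $i+1$ as $q'$.
- **Turn.** Cell $n-1$, with a head in $Q$ and no clock, writes and flips in the same way, and changes the head to $\triangleleft$.
- **Left.** Cell $i+1$ passes the head $\triangleleft$ to cell $i$. If cell $i$ has the clock, the clock moves to cell $i+1$.
- **Restart.** Cell $0$ changes the head $\triangleleft$ to $q_0$.

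In the run from the initial configuration, the head writes row $s+1$ while the clock is at cell $s$. Thus $\sigma(s,i)$ appears in cell $i$ whenever $s,i<n$.

Call a *partial* assignment of states to cells *consistent* if the assigned cells satisfy the following conditions.

- **(I)** If cell $0$ is in state $\omega_0$, then so are all the others.
- **(H)** If cell $i$ has a head, then no other cell $j$ has one. Moreover, $i$ and $j$ have different parities exactly when the head is in $Q$ and $j<i$.
- **(C)** If cell $s$ has the clock, then no other cell has it. For each cell $j$, let $e_j\in\{s,s+1\}$ be the number with the parity of that cell. The letter of cell $j$ is $\sigma(e_j,j)$. If cell $j$ has a head in $Q$, then $e_j=s$ and the head is $q(s,j)$. If it has the head $\triangleleft$, then $e_j=s+1$ exactly when $j>s$.

An assignment is consistent if and only if all its restrictions to at most two cells are.

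**Lemma 7.** *A rule applied to assigned cells preserves consistency.*

*Proof.* Before Start, all assigned cells are in state $\omega_0$ by (I), so the result is consistent.

Before any other rule there is a head, so by (I) cell $0$ is not assigned $\omega_0$. No rule puts cell $0$ in that state, so (I) is preserved. Condition (H) is preserved because a cell flips its parity exactly when a head in $Q$ leaves it or turns there.

If no assigned cell has the clock, then (C) remains vacuous. Otherwise, let the clock be at $s$.

- For Right and Turn at cell $i$, we have $e_i=s$. The cell writes $\sigma(s+1,i)$, and $e_i$ becomes $s+1$. For Right, $e_{i+1}=s$ by (H), and the new head is $q(s,i+1)$. For Turn, we have $i=n-1>s$.
- For Left with $i\ne s$, we have $e_i=e_{i+1}$ by (H), and $i>s$ if and only if $i+1>s$.
- For Left with $i=s$, conditions (C) and (H) give $e_j=s+1$ for all assigned $j$. These values are unchanged when the clock moves to $s+1$. The head ends up to the left of the clock, as (C) then requires.
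- For Restart, we have $e_0=s$ and $q(s,0)=q_0$. □

**Theorem 3.** *If some template is not rectangular, then $\Lambda$ is wild for local systems. This holds already for pipelines whose interactions involve at most two adjacent indices.*

*Proof.* For some $\rho\in\Lambda$ and some splitting of its arguments, there are tuples $u_0,u_1,v_0,v_1$ such that
$$(u_i,v_j)\in\rho\iff(i,j)\ne(1,1).$$

A *place* is a pair $P=(i,\omega)$ with $i\in[n]$ and $\omega\in\Omega\cup\{*\}$. For each place, index $i$ carries two groups of components $X_P$ and $Y_P$, of lengths $|u_0|$ and $|v_0|$. Cell $i$ *encodes* the state $\omega\in\Omega$ if the groups of $(i,\omega)$ hold $(u_1,v_1)$ and the groups of all its other places hold $(u_0,v_0)$. We then call $(i,\omega)$ its *current* place.

Initially, every cell encodes $\omega_0$. Each application of a rule becomes a transition that reads and writes all components of the one or two cells concerned. A configuration is bad if some cell encodes a state with the letter $\sharp$ and some cell encodes a state with the clock. If $\sharp$ occurs in $\sigma$, this problem is unsafe.

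Suppose that $\sharp$ does not occur. Say that two places, possibly equal, *conflict* if one of them is starred, or if together they do not form a consistent partial assignment. Let
$$J=\bigwedge_{P,P'\text{ in conflict}}\rho(X_P,Y_{P'}).$$
If certain cells encode states, then the atoms within those cells hold exactly when the states are consistent. So $J$ contains the initial configuration and, by (C), no bad configuration.

Fire a transition at a point of $J$. Atoms outside the cells concerned are unaffected. Atoms within them hold afterwards by Lemma 7. Consider an atom $\rho(X_P,Y_{P'})$ with $P$ in a cell $i$ of the transition and $P'$ outside; the opposite case is symmetric. The value of $Y_{P'}$ is arbitrary, but it does not change.

If $X_P=u_0$ afterwards, the atom holds because $\rho(X_{(i,*)},Y_{P'})$ held before.

Otherwise $X_P=u_1$, so $P$ is current afterwards. Then $P'$ conflicts with some place $P''$ that was current before in the cells concerned. If it did not, these places together with $P'$ would be consistent, and by Lemma 7 the places $P$ and $P'$ would not conflict. The atom $\rho(X_{P''},Y_{P'})$ now gives $(u_1,Y_{P'})\in\rho$, as required.

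Hence $J$ is inductive. □

### 4.2 Interactions at a Distance

Take a deterministic two-counter machine with states $0,\dots,e-1$, where $e\ge2$, started in state $0$ with empty counters. The halting problem reduces to halting of such machines [15]. If its configuration at time $s$ is $(q,c_1,c_2)$, put
$$f(s)=(f_0(s),\dots,f_3(s))=(es,\ es+q,\ es+c_1,\ es+c_2).$$
Each coordinate starts at $0$, and grows by at least $1$ and at most $2e$ per step.

More generally, a tuple $\bar p\in\mathbb N^4$ with $0\le p_1-p_0<e$ and $p_2,p_3\ge p_0$ describes the configuration $(p_1-p_0,\,p_2-p_0,\,p_3-p_0)$. Unless this configuration is halting, let $\bar p^{+}$ describe its successor, with $p_0^+=p_0+e$. This map is definable from order and successor on indices, because a zero test is an equality between two coordinates.

We use four tracks of cells $(k,i)$, with $k\in[4]$ and $i\in[n]$. For $\bar p$ with all coordinates at most $n$, let $x(\bar p)$ be the configuration in which cell $(k,i)$ holds the bit $1$ if $i<p_k$, and the bit $0$ otherwise. The encoding of cells by components is specified below.

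Suppose that the machine does not halt. The *time* of cell $(k,i)$ is the unique $s$ such that $f_k(s)\le i<f_k(s+1)$. Draw an arc from each cell to the next cell on its track, and arcs in both directions between cells of equal time.

**Lemma 8.** *Let $\bar p\in[n]^4$. If no path leads from a cell $(k,p_k)$ to a cell $(l,p_l-1)$, then $\bar p=f(s)$ for some $s$.*

*Proof.* Along a track, time starts at $0$ and increases by $0$ or $1$ per cell. So there is a path from $P$ to $P'$ whenever the time of $P$ is at most that of $P'$.

Let $s_k$ be the time of $(k,p_k)$. Let $s'_l$ be the time of $(l,p_l-1)$, or $-1$ if $p_l=0$. The hypothesis gives $s_l-1\le s'_l<s_k$ for all $k$ and $l$. Hence all the $s_k$ equal one number $s$, and each $(l,p_l)$ is the first cell of time $s$ on its track. □

**Theorem 4.** *Let all templates be rectangular.*

1. *If $\Lambda$ has no HM chain, it is wild for rendez-vous systems.*
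2. *If some template is not a product, $\Lambda$ is wild for general systems.*

*Proof.* In each case we define an encoding of the cells, and say when a configuration *shows* a tuple $\bar p\in[n]^4$. The configuration $x(\bar p)$ always shows $\bar p$.

The initial configuration is $x(\bar 0)$. Whenever $\bar p^+$ is defined and has coordinates at most $n$, the system has a transition $t_{\bar p}$. It maps $x(\bar p)$ to $x(\bar p^+)$, and is enabled only at configurations that show $\bar p$. A configuration is bad if it shows a halting tuple. So if the machine halts, the problem is unsafe.

If the machine does not halt, we give a $\Lambda$-set $J$ such that:

- **(a)** $J$ contains $x(f(s))$ whenever all coordinates of $f(s)$ are at most $n$;
- **(b)** if a point of $J$ shows $\bar p$, then $\bar p=f(s)$ for some $s$.

These properties suffice. By (a), $J$ contains the initial configuration. By (b), it avoids $\mathit{Bad}$, and only transitions of the form $t_{f(s)}$ are enabled in it. These transitions preserve $J$ by (a) and Lemma 1.

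*Case 1.* Divide the table of an operation $\varphi:D^3\to D$ into four parts:
$$G=(\varphi(d,d,d))_{d},\qquad X=(\varphi(d,d',d'))_{d\ne d'},\qquad X'=(\varphi(d,d,d'))_{d\neq d'},$$
and the remaining entries $W$. Regard the $|D|^3$ entries as variables. The statement that $\varphi$ is a polymorphism is then a conjunction $\Pi(G,X,W,X')$ of atoms, one for each triple of tuples of a template [12].

Let $\iota=(d)_d$, $\mathbf 0=(d)_{d\ne d'}$ and $\mathbf 1=(d')_{d\ne d'}$. The three projections provide tables $w_1,w_2,w_3$ such that
$$\Pi(\iota,\mathbf 0,w_1,\mathbf 0),\qquad \Pi(\iota,\mathbf 1,w_2,\mathbf 0),\qquad \Pi(\iota,\mathbf 1,w_3,\mathbf 1). \tag{2}$$
Write $X\to X'$ if $\Pi(\iota,X,W,X')$ holds for some $W$. A nonempty path from $\mathbf 0$ to $\mathbf 1$ for this relation is precisely an HM chain. So there is no such path.

Each cell $P=(k,i)$ has three groups of components $(X_P,W_P,Z_P)$. In $x(\bar p)$, they hold
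$$(\mathbf 1,w_3,w_3)\ \text{ if } i<p_k-1,\qquad (\mathbf 1,w_2,w_3)\ \text{ if } i=p_k-1,\qquad (\mathbf 0,w_1,w_1)\ \text{ if } i\ge p_k .$$
Every index also carries a group that holds $\iota$. We write $G$ for the one at index $0$.

A configuration shows $\bar p$ if it agrees with $x(\bar p)$ on $G$ and on those cells $(k,p_k-1)$ and $(k,p_k)$ that exist. The support of $t_{\bar p}$ consists of $G$ and the cells $(k,i)$ with $p_k-1\le i<p_k^+$. Its size is bounded independently of $n$, and $x(\bar p)$ agrees with $x(\bar p^+)$ outside it.

Let $J$ be the conjunction of:

- $\Pi(G,X_P,W_P,X_{P'})$, whenever $P'$ is the next cell after $P$ on a track;
- $\Pi(G,X_P,Z_P,X_{P'})$, whenever $P$ and $P'$ have equal time.

In $x(f(s))$, cells of equal time hold the same bit, so (a) follows from (2). For (b), let a point of $J$ show $\bar p$. Then $G=\iota$, so $X_P\to X_{P'}$ for every arc from $P$ to $P'$. The cells $(k,p_k)$ hold $\mathbf 0$, and the cells $(l,p_l-1)$ hold $\mathbf 1$. Hence no path leads from the former to the latter, and Lemma 8 applies.

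*Case 2.* A nonempty relation that has a single block for every splitting is a product. So, for some $\rho\in\Lambda$ and some splitting, there are tuples $u_0,u_1,v_0,v_1$ such that $(u_i,v_j)\in\rho$ exactly when $i=j$.

A cell $P$ with bit $i$ is encoded by two groups $(X_P,Y_P)=(u_i,v_i)$. Only $x(\bar p)$ shows $\bar p$, and the support of $t_{\bar p}$ is all of $V$. This transition is a broadcast to a bounded number of intervals.

Let $J$ be the conjunction of $\rho(X_P,Y_{P'})$ over all cells $P,P'$ of equal time. Property (a) is clear. If $x(\bar p)\in J$, then bits never increase along an arc, so Lemma 8 gives (b). □

## 5 The Classification

We can now assemble the main result.

**Theorem 5.** *Let $\Lambda$ be a finite set of relations over a finite set. Consider one of the following classes of systems, with its associated condition:*

- *local systems: all templates are rectangular;*
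- *rendez-vous systems: all templates are rectangular and $\Lambda$ has an HM chain;*
- *general systems: all templates are products.*

*The following statements are equivalent.*

1. *$\Lambda$ satisfies the condition.*
2. *$\Lambda$ is tame for the class.*
3. *Every safety problem in the class that has $\Lambda$-proofs has a regular inductive set that contains the initial configurations and avoids $\mathit{Bad}$.*
4. *Some procedure, which need not terminate, accepts all problems in the class that have $\Lambda$-proofs and accepts no unsafe problem in the class.*

*If these statements fail, then $\Lambda$ is wild for the class, and it is undecidable whether a problem in the class has $\Lambda$-proofs.*

*Proof.* Theorems 1 and 2 show that (1) implies (2). Substituting the initial configuration for $c$ shows that (2) implies (3). Given (3), we obtain (4) by enumerating finite automata and checking each candidate in WS1S.

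Suppose that (1) fails. If some template is not rectangular, then $\Lambda$ is wild by Theorem 3, since local systems belong to all three classes. Otherwise it is wild by Theorem 4. A procedure as in (4) would then enumerate the non-halting Turing machines, so (4) fails. A decision procedure for the existence of $\Lambda$-proofs would satisfy (4), so there is none. □

Together with Example 1, this proves the claims made in the running example.

*Remark.* The proof of Theorem 1(2) uses only that atoms are rectangular and that WS1S can quantify over them. It therefore applies to every WS1S-definable family of rectangular constraints, even of unbounded arity. One such family consists of the constraints "exactly one place of $W$ is marked", which underlie the 1-invariants of [3]. They are rectangular because they are linear equations in the markings.

So the strongest mutually inductive conjunction of these constraints is computable for pipelines and rings. For rendez-vous systems, no sound procedure captures all such conjunctions, because every atom of $\mathsf{One}$ is a conjunction of these constraints. ■

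## 6 Conclusions and Future Work

We have determined which finite sets of templates allow separate safety proofs for the instances of a system to be replaced by one computable regular invariant. The answer depends on the communication primitive. With broadcast, the unary constraints behind trap invariants are the limit. With rendez-vous, and still more with local interactions, relational templates can be added, with any number of constraints relying on each other.

Three questions remain open. For rendez-vous systems, our invariant may be stronger than the least inductive $\Lambda$-set, and we do not know whether that set is itself always regular when $\Lambda$ is tame. The bound of Lemma 6 is large, and we have not implemented the method, so its exact complexity and practical value are unknown. Finally, it would be useful to extend the classification to invariants that are disjunctions of a fixed number of $\Lambda$-sets.
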